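# A Short Convergence Proof and the Exact Rate for DP-MicroAdam

Claude

*Autonomous unpublished manuscript*

## Abstract

DP-MicroAdam combines Gaussian noise, sparsification, quantized error feedback and adaptive steps. Hudişteanu, Kalinin and Cyffers state an $\mathcal O(1/\sqrt T)$ non-convex guarantee for it, which they derive for an AMSGrad form of the method. We give a short analysis of that form, using two elementary lemmas and one descent inequality. It recovers their bound, with the same step size and constants, for every horizon $T\le e^{d/100}$ in dimension $d$. Some restriction on $T$ is unavoidable, because the statement is false as $T\to\infty$. We show that the exact rate is $\Theta(\sqrt{\log T/T})$, and the upper bound comes from the same short proof.

## 1 Introduction

Training on sensitive data is usually made differentially private by adding Gaussian noise to bounded gradients. DP-MicroAdam [1] passes such gradients to MicroAdam [2], a memory-efficient adaptive optimizer. Its convergence analysis uses four auxiliary moving averages, two virtual iterates, six lemmas and fourth-moment estimates.

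In this work, we show that most of this machinery can be removed. Momentum and error feedback both postpone part of each gradient, so a single vector can record what is still to be applied. The noise can be confined to a ball without creating bias, because its law is symmetric. The auxiliary quantities are then bounded by the triangle inequality.

We make three contributions. (i) We give a short proof of the inequality in Theorem 1 of [1], with an explicit remainder, for all $T\le e^{d/100}$. (ii) The same proof covers every $T$, at the cost of a factor of order $\sqrt{\log T}$ in the leading term. (iii) We show that the theorem cannot hold as literally stated. The logarithm is necessary for the AMSGrad form analyzed in [1], and the sliding-window form named in the statement need not converge at all.

## 2 Background

### 2.1 AMSGrad in the Non-Private Setting

AMSGrad [3] replaces the second moment of Adam by its running maximum. The preconditioner is then monotone, so its changes telescope. The non-convex analyses [4, 5] combine this fact with a shift of the iterate by a multiple of the momentum, and we use both ideas. Simplified proofs exist for AMSGrad [6] and for Adam [7]. They assume bounded gradients and do not treat compression.

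### 2.2 Error Feedback and MicroAdam

**Error feedback** is classically analyzed by shifting the iterate by the error buffer [8, 9]. For momentum SGD, the two shifts are combined in [10].

**Comp-AMS** [11] and **MicroAdam** [2] carry this approach over to AMSGrad. Their proofs, which [1] follows, are the closest to ours. Our virtual iterate is the same point as the second virtual iterate of [1]. We write it directly as the sum of the two classical shifts, which removes the first virtual iterate and all four moving averages.

### 2.3 Challenges Raised by Gaussian Noise

Under unbounded noise, the running maximum keeps growing. Yang et al. [12, Theorem 4] used this to show that heavy-tailed noise slows a scalar-step version of AMSGrad polynomially. Proposition 2 below uses the same mechanism with Gaussian noise.

Lemma 5 of [1] misses this growth. It bounds $\mathbb E[\hat v_{t,i}]$ uniformly in $t$ by treating the random time of the maximum as deterministic. We use no lemma of [1].

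## 3 The DP-MicroAdam Algorithm

We study the analytical form of the method, Algorithm 3 of [1], which is the subject of the proof given there. Fix $\beta_1,\beta_2\in(0,1)$, $\epsilon_s>0$, $\eta>0$ and $\theta_1\in\mathbb R^d$. Set $e_1=m_0=v_0=\hat v_0=0$, and write $P_t:=\operatorname{diag}(\hat v_t+\epsilon_s)^{-1/2}$.

**Algorithm A.** For $t=1,\dots,T$:

1. Draw a stochastic gradient $g_t$ at $\theta_t$, and then $\xi_t\sim\mathcal N(0,\sigma^2I)$.
2. Set $a_t=g_t+\xi_t+e_t$, $\ \tilde g_t=\mathcal T(a_t)$ and $e_{t+1}=Q(a_t-\tilde g_t)$.
3. Set $m_t=\beta_1m_{t-1}+(1-\beta_1)\tilde g_t$.
4. Set $v_t=\beta_2v_{t-1}+(1-\beta_2)\tilde g_t^2$ and $\hat v_t=\max(\hat v_{t-1},v_t)$, coordinate-wise.
5. Set $\theta_{t+1}=\theta_t-\eta P_tm_t$.

The listing in [1] omits the noise from the argument of $Q$. Their proof and their Algorithm 1 include it, and so do we. As in [1], clipping is taken to introduce no bias.

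## 4 Convergence Guarantees for DP-MicroAdam

The hypotheses are those of [1], and Appendix A.1 spells them out.

**Assumption 1.**

1. (Compressors) $\mathcal T$ is $q$-contractive, $Q$ is unbiased and $\omega$-bounded, and $q_\omega:=(1+\omega)q<1$.
2. (Objective) $f$ is $L$-smooth and $f\ge f^*$.
3. (Gradients) $g_t$ is unbiased, has norm at most $G$, and has variance at most $\sigma_g^2$.

With $H:=G+\sqrt d\,\sigma>0$ and $\kappa:=2q_\omega/(1-q_\omega^2)$, the constants of [1] are

$$C_0:=\sqrt{\frac{8(1+q_\omega^2)^3}{(1-q_\omega^2)^2}H^2+\epsilon_s},\qquad C_1:=\frac{\beta_1}{1-\beta_1}(1+C_2)+\kappa,\qquad C_2:=\omega q(1+\kappa).$$

We also abbreviate

$$\Delta:=f(\theta_1)-f^*,\qquad V:=\sigma_g^2+d\sigma^2+C_2^2H^2,\qquad S_T:=\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\theta_t)\|^2,$$

$$C_3:=\frac{8LC_0^2\Delta}{\epsilon_s}+\frac{3L^2C_0C_1^2H^2}{\epsilon_s^{3/2}}+G^2,\qquad \lambda:=\max\Big\{1,\frac{10\sigma\sqrt{\log T}}{H}\Big\}.$$

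**Theorem 1.** *Let Assumption 1 hold, and run Algorithm A with $\eta=\min\{\frac{\epsilon_s}{4LC_0},\frac1{\sqrt T}\}$. For every $T\ge1$,*

$$S_T\le\frac{2\lambda C_0}{\sqrt T}\Big(\Delta+\frac{LV}{\epsilon_s}\Big)+\frac{\lambda^3}{T}\Big(\frac{4C_0(1+C_1)^2H^2d}{\sqrt{\epsilon_s}}+C_3\Big).\tag{1}$$

*If $\lambda=1$, in particular if $T\le e^{d/100}$ or $\sigma=0$, then also*

$$S_T\le2C_0\left(\frac{\Delta}{\sqrt T}+\frac{LV}{\epsilon_s\sqrt T}+\frac{(1+C_1)H^2\sqrt d}{\sqrt T\sqrt{\epsilon_s}}\right)+\frac{C_3}{T}.\tag{2}$$

Inequality (2) is the bound of [1], with $C_3/T$ in place of $\mathcal O(H^4/T)$. That notation treats $H$ as bounded away from zero and hides $L,\Delta,\epsilon_s,\beta_1,q,\omega$. Under the same convention $C_3=\mathcal O(H^3)$, with no further dependence on $d$ or $T$. The condition on the horizon is mild: already for $d=10^4$ it allows $10^{43}$ steps.

## 5 Limits of the Guarantee

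Theorem 1 differs from the statement in [1] in two respects, and neither can be avoided. The proofs are in Appendix B and are not needed for Theorem 1.

**The horizon.** In [1], inequality (2) is claimed for all $T$. With top-$k$ compression, this fails on every noisy instance that does not start at a stationary point.

**Proposition 2.** *In the setting of Theorem 1, let $\mathcal T$ be top-$k$, $\sigma>0$ and $\nabla f(\theta_1)\neq0$. Keep all data other than $T$ and $\eta$ fixed. Then $S_T=\Theta(\sqrt{\log T/T})$ as $T\to\infty$.*

**The sliding window.** The statement in [1] names their Algorithm 1, which computes the moments from a window of recent gradients and takes no running maximum. Assumption 1 does not make that algorithm converge.

**Proposition 3.** *For every window length and all $\beta_1,\beta_2,\epsilon_s$, there is an instance of Assumption 1 with $\sigma>0$ on which Algorithm 1 of [1] has $S_T$ bounded below by a positive constant, uniformly in $T\ge1$ and $\eta>0$.*

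## 6 Conclusion

Tracking one backlog vector and truncating the noise symmetrically reduces the analysis of Algorithm A to a preconditioned SGD step plus a telescoping correction. This gives the bound of [1] for exponentially long horizons, together with the exact asymptotic rate. A guarantee for the sliding-window implementation would need further hypotheses.

## References

[1] M. Hudişteanu, N. P. Kalinin, E. Cyffers. DP-MicroAdam: Private and frugal algorithm for training and fine-tuning. arXiv:2511.20509, 2025.

[2] I.-V. Modoranu, M. Safaryan, G. Malinovsky, E. Kurtic, T. Robert, P. Richtárik, D. Alistarh. MicroAdam: Accurate adaptive optimization with low space overhead and provable convergence. NeurIPS, 2024.

[3] S. J. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. ICLR, 2018.

[4] X. Chen, S. Liu, R. Sun, M. Hong. On the convergence of a class of Adam-type algorithms for non-convex optimization. ICLR, 2019.

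[5] D. Zhou et al. On the convergence of adaptive gradient methods for nonconvex optimization. arXiv:1808.05671, 2018.

[6] A. Alacaoglu, Y. Malitsky, P. Mertikopoulos, V. Cevher. A new regret analysis for Adam-type algorithms. ICML, 2020.

[7] A. Défossez, L. Bottou, F. Bach, N. Usunier. A simple convergence proof of Adam and Adagrad. TMLR, 2022.

[8] S. U. Stich, J.-B. Cordonnier, M. Jaggi. Sparsified SGD with memory. NeurIPS, 2018.

[9] S. P. Karimireddy, Q. Rebjock, S. U. Stich, M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. ICML, 2019.

[10] S. Zheng, Z. Huang, J. T. Kwok. Communication-efficient distributed blockwise momentum SGD with error-feedback. NeurIPS, 2019.

[11] X. Li, B. Karimi, P. Li. On distributed adaptive optimization with gradient compression. ICLR, 2022.

[12] J. Yang, X. Li, I. Fatkhullin, N. He. Two sides of one coin: the limits of untuned SGD and the power of adaptive methods. arXiv:2305.12475, 2023.

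[13] B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. Annals of Statistics 28(5):1302–1338, 2000.

[14] Y. Zhang et al. Anon: Tunable adaptivity with convergence guarantees. arXiv:2605.02317, 2026.

# Appendix

## A Theoretical convergence result

### A.1 Detailed Assumptions

For all $x,y\in\mathbb R^d$, the compressors and the objective satisfy

$$\|\mathcal T(x)-x\|\le q\|x\|,\qquad \mathbb E\,Q(x)=x,\qquad \|Q(x)-x\|\le\omega\|x\|,$$

$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|.$$

Write $h_t:=\nabla f(\theta_t)$. The gradients satisfy

$$\mathbb E[g_t\mid\text{steps }1,\dots,t-1]=h_t,\qquad\|g_t\|\le G,\qquad\mathbb E\|g_t-h_t\|^2\le\sigma_g^2.$$

In particular, $\|h_t\|\le G$. Each $\xi_t$ is independent of everything generated before it, and $Q$ uses fresh randomness at each call.

We quote one result, the chi-square tail bound [13, Lemma 1]. For $Z\sim\mathcal N(0,I_d)$ and $x\ge0$, it states that $\Pr(\|Z\|^2\ge d+2\sqrt{dx}+2x)\le e^{-x}$. Hence

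$$\Pr\big(\|Z\|>\sqrt d+\sqrt{2x}\big)\le e^{-x}.\tag{3}$$

### A.2 Convergence proof

Let $\zeta_t:=e_{t+1}-(a_t-\tilde g_t)$ be the quantization noise. Define the *input*, its noise, and the *backlog* by

$$w_t:=g_t+\xi_t+\zeta_t,\qquad n_t:=w_t-h_t,\qquad r_t:=e_t+\frac{\beta_1}{1-\beta_1}m_{t-1}.$$

Since $e_t+w_t=e_{t+1}+\tilde g_t$, the momentum update gives

$$r_t+w_t=e_{t+1}+\frac{m_t}{1-\beta_1}=r_{t+1}+m_t.\tag{4}$$

Set $K:=\frac65\lambda H$, and let $A$ be the event that $\|\xi_t\|\le K-G$ for all $t\le T$.

**Lemma 1.** *For all $t\le T$ we have $\mathbb E\|n_t\|^2\le V$, and on $A$,*

$$\|r_t\|\le C_1K,\qquad\|w_t\|\le(1+C_1)K,\qquad P_{t-1}\succeq\frac{I}{\lambda C_0}.$$

*Proof.* From $(1-q_\omega)\kappa\ge q_\omega$ we get $\frac1{1-q_\omega}\le1+\kappa$ and $C_2\le q_\omega(1+\kappa)\le\kappa\le C_1$. The compressors give $\|\zeta_t\|\le\omega q\|a_t\|$ and $\|e_{t+1}\|\le q_\omega\|a_t\|$, so

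$$\|a_t\|\le\sum_{s\le t}q_\omega^{t-s}\|g_s+\xi_s\|.\tag{5}$$

Each $g_s+\xi_s$ has $L^2$ norm at most $H$, so (5) yields $\mathbb E\|\zeta_t\|^2\le C_2^2H^2$. The three parts $g_t-h_t$, $\xi_t$, $\zeta_t$ of $n_t$ are orthogonal, because each is centered given what precedes it. Thus $\mathbb E\|n_t\|^2\le V$.

On $A$, (5) gives $\|a_t\|\le K/(1-q_\omega)$. Hence $\|e_{t+1}\|\le\kappa K$ and $\|w_t\|\le(1+C_2)K\le(1+C_1)K$. By (4),

$$r_{t+1}=\beta_1(r_t+w_t)+(1-\beta_1)e_{t+1}.$$

Since $r_1=0$ and $\beta_1(C_1+1+C_2)+(1-\beta_1)\kappa=C_1$, induction gives $\|r_t\|\le C_1K$.

Finally, $\|\tilde g_s\|\le(1+q_\omega)\|a_s\|$, $(1+q_\omega)^2\le2(1+q_\omega^2)$ and $K^2\le2\lambda^2H^2$. So on $A$,

$$\hat v_{t,i}\le\max_{s\le t}\|\tilde g_s\|^2\le\frac{(1+q_\omega)^4}{(1-q_\omega^2)^2}K^2\le\lambda^2C_0^2-\epsilon_s.\qquad\square$$

**Lemma 2.** *We have $\Pr(A^c)\le1/T$. Moreover, $\mathbb E[\mathbf 1_A\langle Y,n_t\rangle]=0$ for every square-integrable $Y$ determined before step $t$.*

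*Proof.* Since $K-G\ge\sqrt d\,\sigma+\lambda H/5\ge\sigma(\sqrt d+2\sqrt{\log T})$, the first claim follows from (3) with $x=2\log T$ and a union bound.

For the second, write $\mathbf 1_A=\prod_{s\le T}\mathbf 1\{\|\xi_s\|\le K-G\}$. The factors with $s>t$ are independent of the first $t$ steps, and those with $s<t$ are known before step $t$. Multiplying by the factor with $s=t$ leaves each part of $n_t$ centered given the past. Indeed, this factor is independent of $g_t$ and the past, is even in $\xi_t$, and is known before $\zeta_t$ is drawn. $\square$

**Proof of Theorem 1.** Define $x_t:=\theta_t-\eta P_{t-1}r_t$, so that $x_1=\theta_1$. Let $y_t:=x_t-\eta P_{t-1}w_t$ be the result of a preconditioned SGD step from $x_t$. By (4),

$$y_t=\theta_t-\eta P_{t-1}(r_t+w_t),\qquad x_{t+1}=\theta_t-\eta P_t(r_t+w_t).\tag{6}$$

We work on $A$ and bound the change of $f$ from $x_t$ to $y_t$, then from $y_t$ to $x_{t+1}$. We use $P_t\preceq P_{t-1}\preceq\epsilon_s^{-1/2}I$ and $\eta L\le\sqrt{\epsilon_s}/4$. The latter holds because $C_0\ge\sqrt{\epsilon_s}$.

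**Bounding the SGD step.** Write $P:=P_{t-1}$ and $\|z\|_P^2:=\langle z,Pz\rangle$. Smoothness gives

$$f(y_t)-f(x_t)\le-\eta\langle P\nabla f(x_t),h_t+n_t\rangle+\eta^2L\|Ph_t\|^2+\eta^2L\|Pn_t\|^2.$$

Here $\eta L\|Ph_t\|^2\le\frac14\|h_t\|_P^2$. Young's inequality and $\|x_t-\theta_t\|\le\eta C_1K/\sqrt{\epsilon_s}$ give

$$\langle P\nabla f(x_t),h_t\rangle\ge\tfrac34\|h_t\|_P^2-\|\nabla f(x_t)-h_t\|_P^2\ge\tfrac34\|h_t\|_P^2-\frac{\eta^2L^2C_1^2K^2}{\epsilon_s^{3/2}}.$$

With the lower bound on $P$ from Lemma 1, we obtain

$$f(y_t)-f(x_t)\le-\frac{\eta\|h_t\|^2}{2\lambda C_0}-\eta\langle P\nabla f(x_t),n_t\rangle+\frac{\eta^2L\|n_t\|^2}{\epsilon_s}+\frac{\eta^3L^2C_1^2K^2}{\epsilon_s^{3/2}}.\tag{7}$$

**Bounding the change of preconditioner.** Lemma 1 gives $\|r_t+w_t\|\le R:=(1+2C_1)K$. By (6), both $y_t$ and $x_{t+1}$ lie in the ball of radius $\eta R/\sqrt{\epsilon_s}$ around $\theta_t$. On this ball, $\|\nabla f\|\le G+R/4$. The two points are at distance at most $\eta R\operatorname{tr}(P_{t-1}-P_t)$, and

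$$R(G+R/4)\le\tfrac13(G+R)^2\le\tfrac43(1+C_1)^2K^2\le2\lambda^2(1+C_1)^2H^2.$$

Therefore

$$f(x_{t+1})-f(y_t)\le2\eta\lambda^2(1+C_1)^2H^2\operatorname{tr}(P_{t-1}-P_t).\tag{8}$$

**Summing.** Add (7) and (8) over $t\le T$. The left sides telescope to at least $-\Delta$, and the traces sum to at most $\operatorname{tr}P_0=d/\sqrt{\epsilon_s}$. Multiply by $\mathbf 1_A$ and take expectations. The inner products vanish by Lemma 2, since $P_{t-1}\nabla f(x_t)$ is determined before step $t$ and is square-integrable by (5). The event $A^c$ contributes at most $G^2/T$ to $S_T$. Hence

$$S_T\le2\lambda C_0\left(\frac{\Delta}{\eta T}+\frac{\eta LV}{\epsilon_s}+\frac{\eta^2L^2C_1^2K^2}{\epsilon_s^{3/2}}+\frac{2\lambda^2(1+C_1)^2H^2d}{\sqrt{\epsilon_s}\,T}\right)+\frac{G^2}{T}.$$

Substituting $\eta\le\frac1{\sqrt T}$, $\frac1\eta\le\sqrt T+\frac{4LC_0}{\epsilon_s}$ and $2K^2\le3\lambda^2H^2$ proves (1).

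Now let $\lambda=1$, and let $B:=4C_0(1+C_1)^2H^2d/(\sqrt{\epsilon_s}\,T)$ be the corresponding term of (1). Since $S_T\le G^2$ always holds, we may replace $B$ by $\min\{B,G^2\}$. Using $G\le H$ and $C_0/\sqrt{\epsilon_s}\ge1$,

$$\min\{B,G^2\}\le G\sqrt B\le\frac{2C_0(1+C_1)H^2\sqrt d}{\sqrt T\sqrt{\epsilon_s}}.$$

This proves (2). $\square$

## B Lower bounds

### B.1 Proof of Proposition 2

The upper bound follows from (1). For the lower bound, take $T$ large and set $b:=\frac{\sigma}{10}\sqrt{\log T}$ and $N:=\lceil T^{1/4}\rceil$. By (5), both $\mathbb E\|g_t+e_t\|$ and $\mathbb E\|m_t\|$ are bounded by a constant $\mu$ independent of $t$ and $T$.

**Every coordinate of $\hat v_t$ becomes large early.** Fix $i$, and let $u$ be the $i$-th basis vector. Let $\tau_i$ be the first $t$ with $|\tilde g_{t,i}|\ge2b$, or $\infty$ if there is none.

Suppose that $\|g_t+e_t\|\le b$ and $\|\xi_t-4bu\|<b$. Then $a_{t,i}>2b$, while all other coordinates of $a_t$ are below $2b$ in absolute value. Top-$k$ therefore keeps coordinate $i$, and $\tau_i\le t$.

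For large $T$, the ball of radius $b$ around $4bu$ has volume at least $1$. So $\xi_t$ falls in it with probability at least

$$p:=(2\pi\sigma^2)^{-d/2}e^{-25b^2/(2\sigma^2)}=(2\pi\sigma^2)^{-d/2}\,T^{-1/8}.$$

By the independence of $\xi_t$ and Markov's inequality, for $t\le N$,

$$\Pr(\tau_i=t)\ge p\Pr\big(\tau_i\ge t,\ \|g_t+e_t\|\le b\big)\ge p\big(\Pr(\tau_i>N)-\mu/b\big).$$

Summing over $t\le N$ gives $\Pr(\tau_i>N)\le\mu/b+1/(Np)\to0$. Thus the event $E:=\{\max_i\tau_i\le N\}$ has probability tending to $1$. On $E$, we have $\hat v_{t,i}\ge4(1-\beta_2)b^2$ for all $i$ and all $t\ge N$.

**The iterates then move slowly.** For a constant $\gamma>0$, let $N':=\lfloor\gamma b\sqrt T\rfloor$, which is at most $T$ for large $T$. On $E$,

$$\max_{t\le N'}\|\theta_t-\theta_1\|\le X:=\frac1{\sqrt T}\left(\frac1{\sqrt{\epsilon_s}}\sum_{t\le N}\|m_t\|+\frac1{2b\sqrt{1-\beta_2}}\sum_{t\le N'}\|m_t\|\right).$$

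We have $\mathbb EX\le o(1)+\gamma\mu/(2\sqrt{1-\beta_2})$. Put $\rho:=\|h_1\|/(2L)$, and fix $\gamma$ so that $\mathbb EX\le\rho/4$ for large $T$.

With probability at least $1/2$, both $E$ and $X\le\rho$ then hold. In that case smoothness gives $\|h_t\|\ge\|h_1\|/2$ for all $t\le N'$. Hence

$$S_T\ge\frac{N'\|h_1\|^2}{8T}=\Omega\Big(\sqrt{\frac{\log T}{T}}\Big).\qquad\square$$

### B.2 Proof of Proposition 3

We adapt the rare-large-gradient construction of Reddi et al. [3]. A similar smooth example, for another optimizer, appears in [14, Theorem M.2].

Take $d=k=1$, batch size $1$ and window length $\ell$. Nothing is discarded, so the error buffer stays zero. With $u_s:=g_s+\xi_s$, Algorithm 1 of [1] reads

$$\theta_{t+1}=\theta_t+\eta U_t,\qquad U_t=-\frac{\sum_s\alpha_{t,s}u_s}{\epsilon_s+\sqrt{\sum_s\alpha'_{t,s}u_s^2}}.$$

The sums run over the last $\min(t,\ell)$ steps. All weights lie in $[\alpha,1]$, where $\alpha:=\min_{j=1,2}(1-\beta_j)\beta_j^{\ell-1}$. By Cauchy–Schwarz, $|U_t|\le M:=\sqrt{\ell/\alpha}$. If every $u_s$ in the window lies in $[-5,-1]$, then $U_t\ge c:=\alpha/(\epsilon_s+5\sqrt\ell)$.

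Set $p:=c/(4\ell(c+M))$, and choose

$$f(\theta)=\sqrt{1+\theta^2},\qquad\theta_1=1,\qquad\sigma^2=p,\qquad g_t=f'(\theta_t)+Z_t.$$

The $Z_t$ are independent, equal to $-3$ with probability $1-p$ and to $3(1-p)/p$ otherwise. Assumption 1 holds with $G=1+3/p$, and clipping at threshold $G$ is never active.

By Chebyshev's inequality, $\Pr(|\xi_s|>1)\le p$. So the whole window lies in $[-5,-1]$ with probability at least $1-2\ell p$, and

$$\mathbb EU_t\ge c-2\ell p(c+M)=c/2.$$

Thus $\theta_{t+1}-1$ has mean at least $\eta tc/2$ and never exceeds $\eta tM$. It is therefore positive with probability at least $c/(2M)$. Since $f'(\theta)^2\ge1/2$ for $\theta\ge1$, we conclude that $S_T\ge c/(4M)$ for all $T$ and $\eta$. $\square$
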